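# On Mixing Rates for Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

We determine how accurately a twice differentiable conditional density with $d$ covariates can be estimated at an interior point from $\alpha$-mixing data. As in De Gooijer and Zerom (2003), two responses are assumed to have a bounded joint density given their covariates. For every decreasing bound on the mixing coefficients, we prove a lower bound that holds for all estimators. A suitably tuned re-weighted Nadaraya-Watson (RNW) estimator attains it up to a constant. The rate $n^{-2/(d+5)}$ of independent data is attainable throughout the model if and only if the mixing bound is $O(k^{-\max(2,d)})$. If pairs of covariates also have a bounded density, the critical exponent falls to $4/(d+1)$. In both cases, the corresponding little-$o$ condition gives asymptotic normality of the RNW estimator with a compactly supported kernel and the usual bandwidth.

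*Key Words and Phrases:* $\alpha$-mixing, asymptotic normality, minimax lower bound, persistent covariates, RNW.

## 1 Introduction

Consider a strictly stationary sequence $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, in $\mathbb R^d\times\mathbb R$. Write $g$ for the density of $X_i$ and $f(y|x)$ for the conditional density of $Y_i$ given $X_i=x$. We wish to estimate $f(y|x)$ at one point from $Z_1,\dots,Z_n$. For independent data and twice differentiable $f$, the best rate is $n^{-2/(d+5)}$.

De Gooijer and Zerom (2003), henceforth DGZ, adapted the weights of Hall, Wolff and Yao (1999) to obtain the non-negative RNW estimator. They pose the problem for general $d$ and take $d=1$ for ease of exposition. Their theorem says that the estimator keeps the rate of independent data under $\alpha$-mixing, and is asymptotically normal. Apart from mixing, their only restriction on dependence is Condition A.3, which bounds the density of $(Y_0,Y_k)$ *given* $(X_0,X_k)$. It leaves the joint law of the covariates free. We ask exactly how much mixing is needed under such a condition, by any estimator.

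**A motivating example:** Suppose that the covariates now and then stay within distance $h$ of $x$ for a spell of $k$ periods. During a spell, a hidden coin tilts the response density up or down by a bounded factor. Condition A.3 allows this. If the spells occupy a fraction $h^d$ of the time, then $\alpha(k)$ is roughly $h^d$. A bound $\alpha(k)\le k^{-\theta}$ therefore permits spells of length $h^{-d/\theta}$, and the sample contains about $nh^{d+d/\theta}$ of them. To learn $f(y|x)$ one has to learn the bias of the coin, and each spell shows only one toss. When $\theta<d$, there are fewer tosses than the usual $nh^{d+1}$ effective observations. This count suggests that even fast polynomial mixing is harmful when there are many covariates.

We make this argument rigorous, identify a second obstruction, and prove that there are no others. The outcome is a formula for the optimal rate under an arbitrary mixing bound. It shows that the exponent 2, which the conditions of DGZ approach, is the best possible for $d=1$. It also shows that for $d\ge4$ the direct multivariate analogue of their theorem is false, for the RNW estimator and for every other.

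Section 2 recalls the estimator and earlier work, and defines the rate. Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Appendix.

## 2 Methods

We place the point of interest at the origin, so that the target is $f(0|0)$.

### 2.1 *The RNW estimator and existing results*

Let $K$ be a symmetric density, $K_h(\cdot)=K(\cdot/h)/h$, $k_1=\int t^2K(t)\,dt$ and $k_2=\int K^2(t)\,dt$. For $t\in\mathbb R^d$ put $\mathbf K(t)=\prod_lK(t_l)$ and $\nu(t)=t\mathbf K(t)$. With $U_i=X_i/h$, let the positive numbers $\tau_i$ maximize $\sum_i\log\tau_i$ subject to $\sum_i\tau_i=1$ and $\sum_i\tau_i\nu(U_i)=0$. The RNW estimator is

$$\hat f_{RNW}=\sum_{i=1}^n w_iK_h(Y_i),\qquad w_i=\frac{\tau_i\mathbf K(U_i)}{\sum_j\tau_j\mathbf K(U_j)}. \tag{1}$$

We set it to zero if the weights do not exist.

Optimal rates for independent data go back to Stone (1980); see Efromovich (2007) for conditional densities. Robinson (1983) and Bosq, Merlevède and Peligrad (1999) prove normality of kernel estimators when joint densities are bounded and $\alpha(k)$ decays somewhat faster than $k^{-2}$. Ragache and Wintenberger (2006) and Johannes and Subba Rao (2007) give upper risk bounds under irregular joint laws or slow mixing. The closest analogue of our example is in Shimizu (2024). He finds an extra variance term for kernel regression under cluster sampling, where regressors may be shared within a cluster.

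These results for dependent data concern particular estimators. Lower bounds for all estimators are known in structured long-memory models (Hall and Hart, 1990), but we know of none that identifies the effect of mixing in the present model. For global risks, Deb and Mukherjee (2024) find that more complex problems tolerate more dependence. Under A.3 we find the opposite dependence on $d$.

### 2.2 *A rate that accounts for dependence*

Let $1\ge a_1\ge a_2\ge\dots\ge0$, with $a_k\to0$, be a bound on the mixing coefficients. Let $\gamma\in[0,d]$ measure the regularity of pairs of covariates, as specified in Condition C.4 below. The setting of DGZ is $\gamma=0$. Define

$$L_n=\min\{k\ge1:\ a_k\le k/n\} \tag{2}$$

and

$$\Psi_n(h)=\frac1{nh^{d+1}}+\frac{L_n}{n}+V_n(h),\qquad V_n(h)=\frac1{nh^{2d}}\sum_{1\le k<L_n}\min(h^{d+\gamma},a_k). \tag{3}$$

The first term is the usual variance. The second accounts for bursts so rare that the sample may contain none. The third accounts for the spells of the example.

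The function $\Psi_n$ is continuous and decreasing, so we can define $h_n>0$ and $r_n$ by

$$h_n^4=\Psi_n(h_n),\qquad r_n=h_n^2. \tag{4}$$

We have $L_n\le n$ and $L_n/n\to0$. Hence $\Psi_n(h)\to0$ for each fixed $h$, and so $h_n\to0$.

## 3 Asymptotic behaviour

Let $\alpha(k)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(Z_i,i\le0)$ and $F\in\sigma(Z_i,i\ge k)$. Put $I=[-\frac12,\frac12]$. Fix $M\ge4$ and a non-decreasing function $\omega\ge0$ with $\omega(0+)=0$. We use the following conditions.

**C.1** $K$ is a bounded symmetric density that vanishes outside $[-1,1]$.

**C.2** (i) On $I^d$, $1/M\le g\le M$ and $|g(x)-g(0)|\le\omega(|x|)$.

(ii) On $I^{d+1}$, $f$ and its partial derivatives of orders one and two are continuous and bounded by $M$.

**C.3** For each $k\ge1$, the conditional law of $(Y_0,Y_k)$ given $(X_0,X_k)$ has a density bounded by $M$.

**C.4** For each $k\ge1$ and all axis-parallel cubes $B,B'\subset I^d$ of equal side $b$,
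$$P(X_0\in B,\ X_k\in B')\le Mb^{d+\gamma}.$$

**C.5** $\alpha(k)\le a_k$ for each $k\ge1$.

Let $\mathcal P$ be the class of strictly stationary processes that satisfy C.2–C.5. An estimator $T_n$ is any measurable function of $Z_1,\dots,Z_n$.

REMARK 1. Condition C.3 is A.3 of DGZ. For $\gamma=0$, Condition C.4 follows from C.2(i), so it imposes nothing. For $\gamma=d$, it says that $(X_0,X_k)$ has a density bounded by $M$ on $I^{2d}$. DGZ use a bound of this last kind in the proof of their Lemma 1(ii), although it is not among their assumptions.

THEOREM 1. *Let $d\ge1$, $\gamma\in[0,d]$ and $(a_k)$ be as in Section 2.2, and let $r_n$ be given by (4). There are constants $c_0,C\in(0,\infty)$ such that the following hold.*

*(i) Under C.1, the RNW estimator with bandwidth $h_n$ satisfies, for all $t>0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\hat f_{RNW}-f(0|0)|>tr_n\big)\le C/t.$$

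*(ii) For all sufficiently large $n$,*
$$\inf_{T_n}\ \sup_{P\in\mathcal P}P\big(|T_n-f(0|0)|\ge c_0r_n\big)\ge1/4.$$

*(iii) Let $r_n'>0$ satisfy $\liminf r_n'/r_n=0$. For every sequence of estimators there is a process in $\mathcal P$, not depending on $n$, under which $T_n-f(0|0)$ is not $O_p(r_n')$.*

The critical mixing exponent turns out to be

$$\theta^*=\max\left\{\frac4{d+1},\ \frac{d+\min(\gamma,4-\gamma)}{1+\gamma}\right\}. \tag{5}$$

It equals $\max(2,d)$ when $\gamma=0$, and $4/(d+1)$ when $\gamma=d$.

COROLLARY 1. *The following are equivalent:*

*(a) $a_k=O(k^{-\theta^*})$;*

*(b) $r_n=O(n^{-2/(d+5)})$;*

*(c) some sequence of estimators has error $O_p(n^{-2/(d+5)})$ under each process in $\mathcal P$.*

COROLLARY 2. *Let $a_k=k^{-\theta}$ with $\theta>0$. If $\gamma=0$ and $d\ge2$, then*

$$r_n\asymp\begin{cases}n^{-2/(d+5)},&\theta\ge d,\\ n^{-2/(d+4+d/\theta)},&1<\theta<d,\\ (\log n/n)^{1/(d+2)},&\theta=1,\\ n^{-2\theta/\{(d+2)(\theta+1)\}},&\theta<1.\end{cases}$$

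*If $\gamma=d$, or if $\gamma=0$ and $d=1$, then $r_n\asymp n^{-2/(d+5)}+n^{-\theta/(2\theta+2)}$.*

THEOREM 2. *Assume C.1. Consider a process that satisfies C.2–C.4 and has $\alpha(k)=o(k^{-\theta^*})$. If $nh^{d+5}$ tends to a finite positive limit, then*

$$(nh^{d+1})^{1/2}\Big[\hat f_{RNW}-f(0|0)-\tfrac12k_1h^2\Delta f(0|0)\Big]\xrightarrow{D}\mathcal N\Big(0,\frac{k_2^{d+1}f(0|0)}{g(0)}\Big),$$

*where $\Delta$ is the Laplacian in $(x,y)$.*

REMARK 2. By Corollary 1, the exponent $\theta^*$ in Theorem 2 cannot be lowered. For $d=1$, Condition A.5(ii) of DGZ requires $\alpha(k)=O(k^{-\theta})$ for some $\theta>2$. Under C.1–C.3, Theorem 2 gives their conclusion when $\alpha(k)=o(k^{-2})$, with no bound on the density of $(X_0,X_k)$. If the mixing bound is not $O(k^{-2})$, no estimator retains their rate $n^{-1/3}$ throughout $\mathcal P$.

REMARK 3. The direct $d$-variate version of Conditions A.4–A.6 of DGZ replaces $h^2$ by $h^{d+1}$ and takes $h\asymp n^{-1/(d+5)}$. Their A.6 then asks for $q_n=o(n^{2/(d+5)})$ with $n^{(d+3)/(d+5)}\alpha(q_n)\to0$. So all their mixing conditions hold if $\alpha(k)\le k^{-\theta}$ with $\theta>(d+3)/2$. For $d\ge4$ we may take such a $\theta$ below $d$. Corollary 1 then shows that every estimator misses the rate $n^{-2/(d+5)}$ under some fixed process that satisfies these conditions.

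REMARK 4. The processes in our lower bounds have uniformly distributed covariates, and their $\beta$-mixing coefficients are also bounded by $a_k$. In the situation of Remark 3 they come from Case III of the proof. There, any $l$ responses have a joint density at most $2^l$ given the whole covariate sequence. Thus neither knowledge of $g$, nor absolute regularity, nor an extension of A.3 to $l$-tuples restores the rate.

## 4 Concluding remarks

A bound on the conditional joint density of the responses looks like a minor variant of a bound on the full joint density. With one covariate, both lead to the critical exponent 2. As $d$ grows, the first leads to $d$ and the second to $4/(d+1)$. In either case the RNW estimator is rate optimal, so its non-negativity and its single bandwidth cost at most a constant factor.

Our results concern one interior point and say nothing about integrated risk. The bandwidth (4) uses the bound $(a_k)$, and we have not studied adaptation to it. When $\alpha(k)$ is of exact order $k^{-\theta^*}$ the usual rate holds, but we make no claim about the limit law.

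## Appendix: Proofs

We write $u=h^d$, $v=h^{d+1}$ and $\rho=h^{d+\gamma}$, and take $n$ so large that $h\le1/2$. The letter $C$ stands for constants that do not depend on $n$ or on $P\in\mathcal P$. Let $m(x)=E\{K_h(Y_0)\mid X_0=x\}$. For bounded $\varphi$ vanishing outside $[-1,1]^d$, put

$$G_n(\varphi)=\frac1{nu}\sum_{i=1}^n\varphi(U_i),\qquad H_n(\varphi)=\frac1{nu}\sum_{i=1}^n\varphi(U_i)\{K_h(Y_i)-m(X_i)\}.$$

The lemmas are collected at the end.

*Proof of Theorem 1*

For $h=h_n$ we have $\Psi_n(h)^{1/2}=h^2=r_n$. Part (i) therefore follows from Lemmas 2 and 3 and Markov's inequality.

The lower bounds borrow three familiar devices. Long holding times were used by Doukhan, Massart and Rio (1994) to show that mixing conditions are sharp. Our episodes form an infinite-server queue, as in Cox (1984). The passage to a fixed process follows Antos, Györfi and Kohler (2000).

**Step 1: a component for each sample size.** Fix smooth functions $\psi_0$ on $\mathbb R^d$ and $\psi_1$ on $\mathbb R$ that vanish outside $I^d$ and $I$, respectively. Let both equal 1 at the origin and be at most 1 in absolute value, and let $\int\psi_1=0$. For $h\le h'\le1$ put

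$$\chi(x,y)=\psi_0(x/h)\psi_1(y/h'),\qquad D=(hI)^d\times h'I.$$

Fix $c\in(0,1]$ so small that $ch^2\chi$ and its partial derivatives of orders one and two are bounded by 1 for all such $h,h'$. For $A\in(0,1]$, define probability densities on $I^{d+1}$ by

$$\bar q=1-A+A|D|^{-1}\mathbf 1_D,\qquad q_\pm=\bar q\pm A|D|^{-1}\chi .$$

Now take $h=h_n$ and $L=L_n$. We shall choose $h'$, $A$, and numbers $\pi_\ell\ge0$ and $\delta_\ell\in[0,1]$ for $1\le\ell\le n$. With $\Lambda=\sum_\ell\pi_\ell$, they will satisfy

$$3\sum_{\ell>k}\pi_\ell\le a_k\quad(k\ge1),\qquad \Lambda\sup\bar q\le\frac13, \tag{6}$$

$$\frac A{|D|}\sum_\ell\pi_\ell\delta_\ell=\frac{cr_n}{18},\qquad 2n\sum_\ell\frac{\pi_\ell\delta_\ell^2}{\ell}\le\frac12. \tag{7}$$

We call such a choice a *component* for $n$. Any $\pi_\ell$ or $\delta_\ell$ not mentioned below is zero. By (4), one of the three terms of $\Psi_n(h)$ is at least $h^4/3$.

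*Case I: $1/(nv)\ge h^4/3$.* Take $h'=h$, $A=1$, $\pi_1=v/18$ and $\delta_1=ch^2$. Then (6) and the equality in (7) are immediate. The last expression in (7) is $c^2nvh^4/9\le1/3$.

If Case I fails, then $L\ge2$. Indeed, for $L=1$ the first term of $\Psi_n(h)$ is the largest. The minimality in (2) then gives

$$a_k>(L-1)/n\ge L/(2n)\qquad(1\le k<L). \tag{8}$$

*Case II: Case I fails and $L/n\ge h^4/3$.* Take $h'=h$, $A=h^{d-1}$, $\pi_L=h^4/18$ and $\delta_L=c$. Then $A/|D|=h^{-2}$, so that $\Lambda\sup\bar q\le1/9$ and the equality in (7) holds. Also $3\pi_L\le L/(2n)$, so (8) gives the first part of (6). The last expression in (7) is $c^2nh^4/(9L)\le1/3$.

*Case III: Cases I and II fail, so that $V_n(h)\ge h^4/3$.* Take

$$h'=1,\qquad R=\max(\rho,L/n),\qquad A=(\rho/R)^{1/2}.$$

Let $t_k=\min(R,a_k)$ for $1\le k<L$, and $t_k=0$ for $k\ge L$. For $2\le\ell\le L$ put

$$\pi_\ell=\frac{t_{\ell-1}-t_\ell}3,\qquad \delta_\ell=\frac{ch^2u\,\ell}{18AW},\qquad\text{where } W=\sum_\ell\ell\pi_\ell .$$

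Then $3\sum_{\ell>k}\pi_\ell=t_k\le a_k$ and $\Lambda\le R/3$. Since $|D|=u$, the equality in (7) holds.

If $R=\rho$, then $A=1$ and $\Lambda\sup\bar q\le\rho/(3u)\le1/3$. Otherwise $\rho<R=L/n\le h^4$, and (8) gives

$$h^4\ge V_n(h)\ge\frac{(L-1)\rho}{2nu^2}\ge\frac{R\rho}{4u^2}.$$

In that case $3\Lambda\sup\bar q\le R+(R\rho)^{1/2}/u\le h^4+2h^2\le1$. This proves (6).

For $k<L$, (8) gives $t_k\ge L/(2n)$. Considering the two possible values of $R$, we deduce that $A^2t_k\ge\frac12\min(\rho,a_k)$. Since $W\ge\frac13\sum_{k\ge1}t_k$ and $W\ge L\pi_L$, it follows that

$$A^2W\ge\frac{nu^2V_n(h)}6\ge\frac{nu^2h^4}{18},\qquad W\ge\frac{L^2}{6n}.$$

Multiplying these bounds gives $AW\ge Luh^2/\sqrt{108}$, so $\delta_\ell\le\sqrt{108}/18<1$. The last expression in (7) equals $2nc^2h^4u^2/(324A^2W)\le1/9$. This completes the choice of components.

**Step 2: the process.** Take finitely or countably many components, for sample sizes $n_j$, *all belonging to the same case*. Mark their ingredients with an index $j$, and write $h_{(j)}=h_{n_j}$. Take weights $\eta_j>0$ with $\sum_j\eta_j\le1$, and switches $\sigma_j\in\{0,1\}$.

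For each start $i\in\mathbb Z$, type $j$, length $\ell$ and sign $s=\pm1$, generate independently a Poisson number of *episodes* with mean

$$\eta_j\pi_{j\ell}(1+s\sigma_j\delta_{j\ell})/(2\ell).$$

Such an episode covers the times $i,\dots,i+\ell-1$. The number of episodes covering a given time is Poisson with mean $\bar\Lambda=\sum_j\eta_j\Lambda_j$. By (6) and $\sup\bar q_j\ge1$, we have $\bar\Lambda\le1/3$.

Put $S_i=(j,s)$ if exactly one episode covers $i$ and it has type $j$ and sign $s$. Otherwise put $S_i=0$. The probability that $S_i$ has type $j$ is $p_j=e^{-\bar\Lambda}\eta_j\Lambda_j$. Let $p=\sum_jp_j\le1/3$. By (6),

$$q_0=\Big(1-\sum_jp_j\bar q_j\Big)\Big/(1-p)$$

is a probability density on $I^{d+1}$.

Given $(S_i)$, draw the $Z_i$ independently, with density $q_0$ if $S_i=0$ and $q_{j,s}$ if $S_i=(j,s)$. We realize this as $Z_i=F(S_i,\xi_i)$, where the $\xi_i$ are independent uniform variables. The map $F$ does not depend on $\sigma=(\sigma_j)$. Let $P_\sigma$ be the law of this stationary process.

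**Step 3: $P_\sigma$ belongs to $\mathcal P$.** By (7), the density of $Z_0$ on $I^{d+1}$ is

$$f_\sigma=1+\frac{e^{-\bar\Lambda}}{18}\sum_j\eta_j\sigma_j\,ch_{(j)}^2\chi_j. \tag{9}$$

Since $\int\psi_1=0$, we have $g=1$ on $I^d$, and $f_\sigma$ is also the conditional density. By the choice of $c$, the series converges in $C^2$, $f_\sigma\le2$, and C.2 holds.

To check C.5, delete all episodes that cover both $0$ and $k$. Their expected number is

$$\sum_j\eta_j\sum_{\ell>k}(\ell-k)\pi_{j\ell}/\ell\le a_k/3.$$

After the deletion, the observations at times $\le0$ and at times $\ge k$ are independent. The deletion changes their joint law, and each of their two marginal laws, by at most $a_k/3$ in total variation. Hence $\alpha(k)\le\beta(k)\le a_k$.

It remains to check C.3 and C.4.

In Case I all episodes have length one, so the $Z_i$ are independent. Both conditions follow from $f_\sigma\le2$ and $g=1$.

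In Case II we have $p_j\le\eta_jh_{(j)}^4/18$, $q_{j,\pm}\le3h_{(j)}^{-2}$ and $8/9\le q_0\le1/(1-p)$. The density of $(Z_0,Z_k)$ at $(z,z')$ is $E\{q_{S_0}(z)q_{S_k}(z')\}$. By the Cauchy–Schwarz inequality it is at most

$$\sup_zE\,q_{S_0}(z)^2\le\frac1{1-p}+9\sum_jp_jh_{(j)}^{-4}\le\frac{18}{17}+\frac12<2.$$

On $I^{2d+2}$ it is at least $(1-2p)(8/9)^2>1/2$. The density of $(X_0,X_k)$ thus also lies between $1/2$ and $2$. This gives C.3 with bound 4, and C.4.

In Case III, $q_0$ and $\bar q_j$ do not depend on $y$, and $q_{j,\pm}\le2\bar q_j$ has $x$-marginal $\bar q_j$. Given $(S_i)$ and $(X_i)$, the responses are therefore independent with densities at most 2. Averaging gives C.3 with bound 4. For a cube $B\subset I^d$ of side $b$,

$$P(X_0\in B\mid S_0=(j,s))\le b^d+A_j\min\{1,(b/h_{(j)})^d\}.$$

Now $p_jA_j^2\le\eta_jh_{(j)}^{d+\gamma}/3$, and $\min(1,t^{2d})\le t^{d+\gamma}$ for $t>0$. Hence

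$$E\{P(X_0\in B\mid S_0)^2\}\le\frac{b^{2d}}{1-p}+2pb^{2d}+\frac23b^{d+\gamma}\le4b^{d+\gamma}.$$

Conditional independence and the Cauchy–Schwarz inequality give C.4.

**Step 4: testing.** Let $\sigma$ and $\sigma'$ differ only in that $\sigma_j=1$ and $\sigma_j'=0$, and put $n=n_j$. The sample is a fixed function of the $\xi_i$ and of the episodes that meet $\{1,\dots,n\}$. Such an episode of length $\ell\le n$ has at most $2n$ possible starts.

The Kullback–Leibler divergence of a Poisson law with mean $\mu(1+\delta)$ from one with mean $\mu$ is at most $\mu\delta^2$. By (7), the divergence between the two laws of the sample is therefore at most $1/2$. By Pinsker's inequality, so is their total variation distance.

By (9), the two targets differ by $e^{-\bar\Lambda}\eta_jcr_{n_j}/18>\eta_jcr_{n_j}/30$. Consequently the error probabilities

$$e_j(\sigma)=P_\sigma\big(|T_{n_j}-f_\sigma(0|0)|\ge\eta_jcr_{n_j}/60\big)$$

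satisfy

$$e_j(\sigma)+e_j(\sigma')\ge1/2. \tag{10}$$

A single component with $\eta_1=1$ now gives (ii), with $c_0=c/60$.

For (iii), choose $n_1<n_2<\cdots$, all in the same case, such that $r'_{n_j}\le4^{-j}r_{n_j}$. Take $\eta_j=2^{-j}$, and let the $\sigma_j$ be independent fair coins. By (10), $Ee_j(\sigma)\ge1/4$ for every $j$. Fatou's lemma, applied to $1-e_j$, gives $E\limsup_je_j(\sigma)\ge1/4$. So some fixed $\sigma$ has $\limsup_je_j(\sigma)\ge1/4$. Since $\eta_jr_{n_j}/r'_{n_j}\to\infty$, the error is not $O_p(r_n')$ under $P_\sigma$. ∎

*Proof of Corollary 1*

Statements (b) and (c) are equivalent by parts (i) and (iii) of Theorem 1. For the rest, note that

$$nh^{d+1}\Psi_n(h)=1+L_nh^{d+1}+h^{1-d}\sum_{1\le k<L_n}\min(h^{d+\gamma},a_k). \tag{11}$$

Under (a), $L_n=O(n^{1/(1+\theta^*)})$. Lemma 4 and (11) then give $\Psi_n(h)=O(h^4)$ at $h=n^{-1/(d+5)}$. Since $\Psi_n$ is decreasing, (b) follows.

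Conversely, suppose that $h_n\le h:=C_1n^{-1/(d+5)}$ for all $n$. Then $\Psi_n(h)\le h^4$.

First let $k=\lceil nh^4\rceil\asymp h^{-d-1}$. Then $k\ge L_n$, so

$$a_k\le L_n/n\le h^4=O(k^{-4/(d+1)}).$$

Next let $k=\lceil2C_1^{d+5}h^{-1-\gamma}\rceil$. If $k<L_n$, then

$$k\min(\rho,a_k)\le nh^{2d}V_n(h)\le C_1^{d+5}h^{d-1}\le k\rho/2,$$

so $a_k\le h^{d+\gamma}$. If $k\ge L_n$, then $a_k\le k/n=O(h^{d+4-\gamma})$. In both cases

$$a_k=O\big(k^{-\{d+\min(\gamma,4-\gamma)\}/(1+\gamma)}\big).$$

As $n$ increases, each of these two sequences of indices $k$ tends to infinity with bounded successive ratios. Since $(a_k)$ is monotone, both bounds extend to all $k$. This is (a). ∎

*Proof of Corollary 2*

Here $L_n\asymp n^{1/(1+\theta)}$. Each term of $\Psi_n$ is non-increasing in $h$. So $h_n$ is within a factor $3^{1/4}$ of the largest of the three solutions obtained by equating $h^4$ to a single term. The first two terms give $h^2\asymp n^{-2/(d+5)}$ and $h^2\asymp n^{-\theta/(2\theta+2)}$. If $\gamma=d$, then $V_n(h)\le L_n/n$ and we are done.

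Let $\gamma=0$. Suppose that $h^{-d/\theta}\to\infty$ and that it is smaller than $L_n$ by a power of $n$. Then

$$\sum_{1\le k<L_n}\min(h^d,k^{-\theta})\asymp h^{d-d/\theta},\qquad \log n,\qquad L_n^{1-\theta}$$

for $\theta>1$, $\theta=1$ and $\theta<1$, respectively. Hence $V_n(h)\asymp h^4$ when $h^2$ equals, respectively,

$$n^{-2/(d+4+d/\theta)},\qquad(\log n/n)^{1/(d+2)},\qquad n^{-2\theta/\{(d+2)(\theta+1)\}}.$$

Each of these values meets the supposition. By monotonicity of $V_n$, they give the order of the third solution.

For $d=1$, the third solution is at most of the order of the larger of the other two. For $d\ge2$, it is at least of the order of the second, and it is of larger order than the first exactly when $\theta<d$. ∎

*Proof of Theorem 2*

Take $a_k=\alpha(k)$ and $N=n^{1/(1+\theta^*)}$. Put $p_n=\lceil\epsilon_nN\rceil$ and $q_n=\lceil\epsilon_n^2N\rceil$. If $\epsilon_n\to0$ slowly enough, the mixing assumption and Lemma 4 give

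$$\frac{q_n}{p_n}\to0,\qquad\frac n{p_n}\alpha(q_n)\to0,\qquad p_nv+h^{1-d}\sum_{k=1}^{p_n}\min(\rho,\alpha(k))\to0. \tag{12}$$

In particular $L_n\le p_n$ for large $n$, so $nv\Psi_n(h)\to1$ by (11). By Lemma 3, it suffices to show that $(nv)^{1/2}H_n(\mathbf K)$ tends in law to $\mathcal N(0,\varsigma^2)$, where $\varsigma^2=k_2^{d+1}g(0)f(0|0)$.

Let $\zeta_i=\mathbf K(U_i)K(Y_i/h)$ and $\varphi(t)=\mathbf K(t)m(ht)$. Then

$$H_n(\mathbf K)=\frac1{nv}\sum_{i=1}^n(\zeta_i-E\zeta_i)-\{G_n(\varphi)-EG_n(\varphi)\}.$$

Apply Lemma 1 to $\varphi(U_i)$ with $L=p_n$. By (12) and (14), its $\Gamma$ is $o(u/h)$. So the term in braces is $o_p((nv)^{-1/2})$.

The $\zeta_i$ are non-negative and bounded by a constant $\bar\zeta$. They satisfy $E\zeta_0=O(v)$ and $E\zeta_0^2=v\{\varsigma^2+o(1)\}$. By (12) and (14), uniformly in $l\le p_n$,

$$E\sum_{1\le i\ne j\le l}\zeta_i\zeta_j=o(lv),\qquad \operatorname{Var}\sum_{i=1}^l\zeta_i=lv\{\varsigma^2+o(1)\}. \tag{13}$$

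Divide the sample into alternating blocks of lengths $p_n$ and $q_n$, and a remainder shorter than $2p_n$. The remainder has variance $O(p_nv)=o(nv)$.

By Lemma 5 and (12), the large blocks may be treated as independent when finding the limit law of their sum. The same is true of the small blocks. By (13), independent small blocks have total variance $o(nv)$, and independent large blocks have total variance $nv\{\varsigma^2+o(1)\}$.

It remains to check Lindeberg's condition for $T=\sum_{i=1}^{p_n}\zeta_i$. Fix $\epsilon>0$. We have $ET\to0$ and $nv\to\infty$. So for large $n$, the event $|T-ET|>\epsilon(nv)^{1/2}$ implies $T>\max(2\bar\zeta,ET)$. On that event $\sum_i\zeta_i^2\le\bar\zeta T\le T^2/2$, and hence

$$(T-ET)^2\le T^2\le2\sum_{i\ne j}\zeta_i\zeta_j.$$

By (13), the right side has expectation $o(p_nv)$. This is Lindeberg's condition. ∎

**Auxiliary results**

The first lemma needs no summability of the mixing coefficients. It is in the spirit of the moment bounds of Rio (1995), and a block length analogous to (2) appears in Deb and Mukherjee (2024).

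LEMMA 1. *Let $\xi_i=\xi(Z_i)$ be square integrable, and let the integer $L\ge1$ satisfy $n\alpha(L)\le L\le n$. Put*

$$\Gamma=\operatorname{Var}\xi_0+2\sum_{1\le k<L}|\operatorname{Cov}(\xi_0,\xi_k)|.$$

*Then $E|\sum_{i=1}^n(\xi_i-E\xi_i)|\le15(n\Gamma)^{1/2}$.*

PROOF: Split the centred sum into at most $2n/L$ consecutive block sums $B_j$ of length $L$, the last possibly shorter. Then $EB_j^2\le L\Gamma$. Let $B_j'=E\{B_j\mid Z_i,\ i\le(j-2)L\}$.

The differences $B_j-B_j'$ with even $j$ are orthogonal, and so are those with odd $j$. Thus $E|\sum_j(B_j-B_j')|\le2(2n\Gamma)^{1/2}$.

Bounded variables $\xi,\xi'$ separated by lag $L$ satisfy $|\operatorname{Cov}(\xi,\xi')|\le4\alpha(L)\|\xi\|_\infty\|\xi'\|_\infty$ (Ibragimov, 1962). Truncating $B_j$ at $t=(n\Gamma)^{1/2}$ gives

$$E|B_j'|=\operatorname{Cov}(\operatorname{sign}B_j',B_j)\le4tL/n+2L\Gamma/t=6L(\Gamma/n)^{1/2}.$$

Summing over $j$ completes the proof. ∎

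LEMMA 2. *Under C.1–C.5, for $h\le1/2$,*

$$E|G_n(\varphi)-EG_n(\varphi)|+E|H_n(\varphi)|\le C\|\varphi\|_\infty\Psi_n(h)^{1/2}.$$

PROOF: Assume $\|\varphi\|_\infty\le1$. The probability that $X_0$ and $X_k$ both lie in $[-h,h]^d$ is at most $C\rho$ by C.4. It is also at most $Cu^2+a_k$ by C.2 and C.5.

Let $\xi_i$ be either $\varphi(U_i)$ or $\varphi(U_i)K_h(Y_i)$. Then $E\xi_0^2$ is at most $Cu$ or $Cu/h$, respectively. In both cases, using C.3 in the second,

$$E|\xi_0|\le Cu,\qquad E|\xi_0\xi_k|\le C\{u^2+\min(\rho,a_k)\}\quad(k\ge1). \tag{14}$$

So Lemma 1 applies with $L=L_n$ and $\Gamma\le Cnu^2\Psi_n(h)$. This proves the bound for $G_n$.

The variables $\varphi(U_i)K_h(Y_i)$ and $\varphi(U_i)m(hU_i)$ have the same mean, and $m\le M$ on $[-h,h]^d$. Hence $H_n(\varphi)$ is the difference of two centred averages of the kinds just bounded. ∎

LEMMA 3. *Assume C.1, $h\to0$ and $\Psi_n(h)\to0$. Uniformly over $\mathcal P$, with probability tending to one the weights in (1) exist and*

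$$\hat f_{RNW}-f(0|0)=\frac{H_n(\mathbf K)}{g(0)}+b_n+o_p(\Psi_n(h)^{1/2}),\qquad|b_n|\le Ch^2.$$

*For each fixed process, $b_n=\frac12k_1h^2\Delta f(0|0)+o_p(h^2)$.*

PROOF: By Lemma 2 and C.2(i), $G_n(\varphi)=g(0)\int\varphi+o_p(1)$ for each fixed $\varphi$, uniformly over $\mathcal P$. Note that $\int\nu=0$ and that $\int\nu\nu^\top$ is positive definite.

Let $0<\epsilon\le1/(2d\|\mathbf K\|_\infty)$. For $|\lambda|\le\epsilon$ we have $|\lambda^\top\nu|\le1/2$, and so

$$G_n\{\log(1+\lambda^\top\nu)\}\le\lambda^\top G_n(\nu)-\tfrac14\lambda^\top G_n(\nu\nu^\top)\lambda .$$

With probability tending to one, the right side is negative on the sphere $|\lambda|=\epsilon$. The left side is concave and vanishes at $\lambda=0$, so it then has a stationary point $\hat\lambda$ inside the sphere. The numbers $n^{-1}\{1+\hat\lambda^\top\nu(U_i)\}^{-1}$ satisfy the constraints and the Lagrange conditions, so they are the $\tau_i$. As $\epsilon$ is arbitrary, $\hat\lambda=o_p(1)$.

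Put $\varphi_\lambda=\mathbf K/(1+\lambda^\top\nu)$ and $b_n=\sum_iw_im(X_i)-f(0|0)$. Then

$$\hat f_{RNW}-f(0|0)=\frac{H_n(\varphi_{\hat\lambda})}{G_n(\varphi_{\hat\lambda})}+b_n,\qquad G_n(\varphi_{\hat\lambda})=g(0)+o_p(1).$$

Expand $\varphi_\lambda-\mathbf K=\sum_{j\ge1}\mathbf K(-\lambda^\top\nu)^j$. The $j$th term consists of $d^j$ monomials in $\lambda$. Applying Lemma 2 to the coefficient of each gives

$$E\sup_{|\lambda|\le\epsilon}|H_n(\varphi_\lambda)-H_n(\mathbf K)|\le C\Psi_n(h)^{1/2}\sum_{j\ge1}(d\epsilon\|\mathbf K\|_\infty)^j\le C\epsilon\Psi_n(h)^{1/2}.$$

Since also $H_n(\mathbf K)=O_p(\Psi_n(h)^{1/2})$, the expansion follows.

Finally, $m(X_i)=\int K(t)f(ht\,|\,hU_i)\,dt$. Expand $f$ to second order at the origin. The linear terms vanish because $\sum_iw_iU_i=0$ and $K$ is symmetric. As the $w_i$ are non-negative and sum to one, $|b_n|\le Ch^2$. The last assertion follows from the continuity of the second derivatives and from the convergence in probability of $\sum_iw_iU_iU_i^\top$ to $k_1$ times the identity matrix. ∎

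LEMMA 4. *Let $h\asymp n^{-1/(d+5)}$ and $N=n^{1/(1+\theta^*)}$. If $a_k=O(k^{-\theta^*})$ and $p_n=O(N)$, then*

$$p_nh^{d+1}+h^{1-d}\sum_{k=1}^{p_n}\min(\rho,a_k)=O(1).$$

*The same holds with $o$ in place of $O$ throughout.*

PROOF: Since $\theta^*\ge4/(d+1)$, we have $N=O(h^{-d-1})$. This settles the first term.

If $\gamma\ge2$, then $1+\theta^*\ge(d+5)/(1+\gamma)$, so $N=O(h^{-1-\gamma})$. The second term is at most $p_nh^{1+\gamma}$, as required.

If $\gamma<2$, then $\theta^*>1$ and $\theta^*\ge(d+\gamma)/(1+\gamma)$. Split the infinite sum $\sum_k\min(\rho,a_k)$ at $k=\epsilon\rho^{-1/\theta^*}$. Taking $\epsilon=1$ shows that it is $O(\rho^{1-1/\theta^*})$. Under the little-$o$ assumption, letting $\epsilon\downarrow0$ shows that it is $o(\rho^{1-1/\theta^*})$. Finally, $\rho^{1-1/\theta^*}\le h^{d-1}$. ∎

LEMMA 5 (Volkonskii and Rozanov, 1959). *Let $\xi_1,\dots,\xi_l$ be complex random variables of modulus at most 1. Suppose that they are functions of successive blocks of $(Z_i)$ separated by lags of at least $q$. Then*

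$$\Big|E\prod_j\xi_j-\prod_jE\xi_j\Big|\le16(l-1)\alpha(q).$$
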